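# DISTORTION RISK MEASURE-BASED POLICY OPTIMIZATION AT THE CANONICAL RATE VIA TRAJECTORY SPLICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient of a distortion risk measure (DRM) involves the density of the cumulative reward, and estimating this density slows down model-free policy optimization. We show that the Markov property can remove this cost. Our algorithm, Spliced DRM-based Policy Optimization (SDPO), joins the beginning of one episode to the end of another. For a class of problems that includes finite state spaces with continuous rewards and smooth dynamics in any dimension, this gives an unbiased, finite-variance estimator of the exact DRM gradient from fewer than ten episodes on average. The distortion may have jumps. SDPO converges almost surely for concave objectives. Under strong concavity, its mean squared error after $k$ iterations is $O(1/k+(\kappa/k)^{2\nu/(2\nu+1)})$, where $\nu$ is the smoothness of the density and $\kappa$ measures the episodes that cannot be spliced. This rate is minimax optimal for every $\kappa$. At $\kappa=0$ it is $O(1/k)$, which algorithms that see only the total reward of each episode cannot attain in general.

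## 1 INTRODUCTION

In reinforcement learning (RL) with an expectation objective, one episode of a Markov decision process (MDP) gives an unbiased policy gradient estimate with finite variance. Stochastic gradient ascent therefore converges for concave objectives, and its mean squared error (MSE) has the canonical order $1/k$ for strongly concave ones.

Risk-sensitive objectives are harder. A distortion risk measure (DRM) is a weighted average of the quantiles of the cumulative reward, or return. Examples include value-at-risk (VaR), conditional value-at-risk (CVaR), and the probability weighting of cumulative prospect theory (CPT). The gradient of each quantile has the unknown return density in its denominator.

Jiang et al. (2024) handle this ratio with a kernel estimator inside a three-timescale algorithm, DRM-based Policy Optimization (DPO). Their main result, Theorem 3, states that DPO with growing batches converges almost surely to the maximizer of an $N$-quantile discretization of the DRM, provided that the discretization is strictly concave. The rates proved since then are slower than $1/k$ (see Section 2.1). They close by suggesting that the structure of the MDP could be exploited further.

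In this paper, we use that structure to reach the canonical rate. Given the state at an intermediate time, the rewards collected before and after that time are independent. Hence $n$ episodes supply up to $n^2$ spliced returns. We build a single-timescale algorithm, Spliced DPO (SDPO), on this observation. Let $\nu\ge1$ be the smoothness of the return density, and let $\kappa\in[0,1]$ bound the part of that density coming from episodes that cannot be spliced. The value $\kappa=1$ is always admissible and requires no structure. We prove the following.

- **Unbiased gradients (Theorem 1).** When $\kappa=0$, the exact DRM gradient has a model-free unbiased estimator with finite variance. It uses fewer than ten episodes on average.
- **Convergence (Theorem 2).** For every $\kappa$, SDPO converges almost surely to a maximizer of the exact DRM under concavity alone, with bounded expected batch size. Under strong concavity its MSE is $O(1/k+(\kappa/k)^{2\nu/(2\nu+1)})$.
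- **Optimality (Theorem 3).** For $\nu>1$ and every objective that weights finitely many quantiles, at least two of them, this rate is minimax optimal jointly in $k$ and $\kappa$. An algorithm that ignores how the return divides into step rewards cannot beat $k^{-2\nu/(2\nu+1)}$, even when $\kappa=0$.

The last statement applies to DPO, so no choice of its step-sizes, batches or kernel can match SDPO.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 constructs SDPO, and Section 5 contains the results and their proofs. Section 6 verifies the structural assumptions in examples, and Section 7 lists what remains open.

## 2 RELATED WORK

### 2.1 DRM Optimization

The closest work is Jiang et al. (2024) and its extension, Jiang et al. (2025). For discretized objectives, the extension obtains MSE $O(k^{-4/7})$ with three timescales when the density has a bounded second derivative. It obtains $O(k^{-2/3})$ with two timescales when the distortion is smooth. At $\nu=2$, our bound is $O(k^{-4/5})$ without splicing and $O(1/k)$ when $\kappa=0$.

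Cao et al. (2026) avoid discretization for piecewise polynomial distortions. They use simulation outputs only, without scores, and obtain an MSE close to $k^{-1/2}$. Vijayan and Prashanth (2021) bound the time needed to reach stationary points for smooth distortions. For a single quantile, the density only rescales the gradient and can be dropped (Jiang et al. 2022). With two or more quantiles, it affects the direction of the gradient.

### 2.2 Density Estimation and Trajectory Recombination

When the model is known, likelihood ratio and conditioning methods give unbiased density estimators (Glynn et al. 2021; L'Ecuyer et al. 2022). Without a model, the density of a sum of independent variables can still be estimated at the root-$n$ rate by recombining the summands. This idea is due to Frees (1994); see also Giné and Mason (2007). Zhang et al. (2023) obtain root-$n$ total variation bounds for the return distribution of a fixed policy in tabular MDPs.

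Recombining pieces of trajectories appears in Calvin and Nakayama (1998) and Fonteneau et al. (2010). Our Lemma 3 is a conditional version of the construction of Frees. It bounds a bias by the product of two approximation errors, as Donald and Newey (1994) do for series estimators.

### 2.3 Multilevel Debiasing

We use the randomized telescoping of Rhee and Glynn (2015), with the antithetic differences of Blanchet and Glynn (2015). Blanchet et al. (2019) apply this scheme to quantiles, and Hu et al. (2021) study truncated multilevel gradients in optimization. The scheme needs a linear expansion with a small mean-square remainder. We establish such an expansion for the DRM gradient.

## 3 PROBLEM FORMULATION & PRELIMINARIES

An episode $\tau$ has horizon $T$. In state $s_t$, the agent draws $a_t\sim\pi(\cdot|s_t;\theta)$. The environment then draws the reward and next state $(r_t,s_{t+1})$ from an unknown kernel $P(\cdot|s_t,a_t)$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$. With a discount factor $\eta\in(0,1]$, the return and the score are
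$$R=\sum_{t=0}^{T-1}\eta^tr_t,\qquad S=\sum_{t=0}^{T-1}\nabla_\theta\log\pi(a_t|s_t;\theta).$$
Let $F$, $f$ and $q_z=F^{-1}(z)$ be the distribution function, density and quantiles of $R$. We usually suppress their dependence on $\theta$.

For a nondecreasing, left-continuous distortion $w$ with $w(0)=0$ and $w(1)=1$, the DRM is (Dhaene et al. 2012)
$$J(\theta)=\int q_z\,\mu(dz),\tag{1}$$
where the probability measure $\mu$ is the image of $dw$ under $y\mapsto1-y$. We maximize $J$ over $\Theta$. The discretized objective $\hat J$ of Jiang et al. (2024) is the special case in which $\mu$ is supported on the points $(2i-1)/(2N)$.

To treat extreme quantiles separately, write
$$\mu(dz)=\mu_0(dz)+u_-(z)\,dz+u_+(1-z)\,dz,\tag{2}$$
where $u_\pm\ge0$ and $\mu_0$ is an arbitrary nonnegative measure with compact support in $(0,1)$. Unless $u_\pm\equiv0$, we suppose that $R$ lies in a known bounded interval $\mathcal R$. Define
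$$A(y)=-\mathbb E[\mathbf 1\{R\le y\}S]=\mathbb E[\mathbf 1\{R>y\}S].$$
Lemma 1 below justifies the formula
$$\nabla J(\theta)=\int\frac{A(q_z)}{f(q_z)}\,\mu_0(dz)+\int_{\mathcal R}\big[u_-(F(y))+u_+(1-F(y))\big]A(y)\,dy,\tag{3}$$
where the second integrand is zero if $F(y)\in\{0,1\}$.

A *cut* is a stopping time $\sigma\in\{1,\dots,T-1\}\cup\{\infty\}$ of the histories $(s_0,a_0,r_0,\dots,s_t)$. When $\sigma<\infty$, we call the episode *cut* and set
$$Z=(\sigma,s_\sigma),\qquad X=\sum_{t<\sigma}\eta^tr_t,\qquad Y=R-X.$$
We split $S=S^X+S^Y$ at the same time. By the Markov property, $(X,S^X)$ and $(Y,S^Y)$ are independent given $Z$.

## 4 SPLICED DRM-BASED POLICY OPTIMIZATION

The algorithm uses the cut $\sigma$, the numbers $\nu$ and $\kappa$, and a lower bound $c_0$ on the density near the relevant quantiles. It also uses a positive semidefinite kernel $\Lambda$ on the values of $Z$, with $\Lambda(\zeta,\zeta)\le1$. Section 5 states the conditions on these inputs.

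### 4.1 Gradient Estimation by Splicing

Let $K$ be bounded and supported on $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for integers $1\le j<\nu$. For $h\in(0,1]$, put $K_h(x)=K(x/h)/h$. Given $n$ episodes, let $I$ index those that are cut, and define
$$\Gamma=(\Lambda(Z_i,Z_j))_{i,j\in I},\qquad \lambda=nh^\nu,\qquad W=\Gamma(\Gamma+\lambda\,\mathrm{Id})^{-1}.$$
The spliced density estimator is
$$\hat f(y)=\frac1n\sum_{i,j\in I}W_{ij}K_h(y-X_i-Y_j)+\frac1n\sum_{i\notin I}K_h(y-R_i).\tag{4}$$
For example, the kernel $\Lambda(\zeta,\zeta')=\mathbf 1\{\zeta=\zeta'\}$ joins each prefix to all suffixes that start at the same time and state.

Now take $n$ triples of independent episodes, viewed as three batches of size $n$.

- The first batch gives $\hat q_z$, its $\lceil nz\rceil$-th smallest return. It also gives $\hat v_-(y)=\max\{\#\{i:R_i\le y\},1\}/n$ and $\hat v_+(y)=\max\{\#\{i:R_i>y\},1\}/n$.
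- The second batch gives $\hat f$.
- The third batch gives $\hat A_-(y)=-\frac1n\sum_i\mathbf 1\{R_i\le y\}S_i$ and $\hat A_+(y)=\frac1n\sum_i\mathbf 1\{R_i>y\}S_i$.

The batch estimator of (3) is
$$G_{n,h}=\int\frac{\hat A_-(\hat q_z)}{\max\{\hat f(\hat q_z),c_0/2\}}\,\mu_0(dz)+\sum_{\pm}\int_{\mathcal R}u_\pm(\hat v_\pm(y))\hat A_\pm(y)\,dy.\tag{5}$$
The integrands are step functions, so (5) is a finite sum with no quadrature error.

### 4.2 A Single-Timescale Algorithm

Fix a top level $L\in\{0,1,\dots\}\cup\{\infty\}$. For integers $0\le\ell\le L$, set
$$\omega_\ell=\min\{\ell+1,L-\ell+1\}^{-2},\qquad h_\ell=(\omega_\ell^22^{-\ell})^{1/(2\nu)},\qquad \rho_\ell=\frac{2^{-\ell}\omega_\ell}{\sum_j2^{-j}\omega_j}.$$
Let $\Delta_0=G_{1,h_0}$. For $\ell\ge1$, generate $2^\ell$ triples and let
$$\Delta_\ell=G_{2^\ell,h_\ell}-\tfrac12\big(G'_{2^{\ell-1},h_{\ell-1}}+G''_{2^{\ell-1},h_{\ell-1}}\big),$$
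where $G'$ and $G''$ use the first and second halves of the same triples. The estimator $H_L(\theta)$ draws one level $\ell$ with probability $\rho_\ell$ and returns $\Delta_\ell/\rho_\ell$.

Finally, put
$$b_k=(\kappa/k)^{2\nu/(2\nu+1)},\qquad \varepsilon_k=1/k+b_k,\qquad L_k=\lceil\log_2(1/b_k)\rceil,$$
with $L_k=\infty$ when $\kappa=0$.

**Algorithm 1** Spliced DRM-based Policy Optimization (SDPO)

1. **Input:** $\theta_1\in\Theta$, step-sizes $\{\gamma_k\}$, the decomposition (2), and $\sigma,\Lambda,\nu,\kappa,c_0$.
2. **for** $k=1,2,\dots$ **do**
3. &emsp;Compute $H_{L_k}(\theta_k)$ from fresh episodes under $\pi(\cdot|\cdot;\theta_k)$.
4. &emsp;Let $\theta_{k+1}$ be the Euclidean projection of $\theta_k+\gamma_kH_{L_k}(\theta_k)$ onto $\Theta$.
5. **end for**

The algorithm needs only complete on-policy episodes. It never restarts the environment from an intermediate state.

## 5 CONVERGENCE ANALYSIS

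The following conditions hold for all $\theta\in\Theta$, with constants that do not depend on $\theta$.

**Assumption 1** The functions $u_\pm$ are twice continuously differentiable on $(0,1]$. For some $\alpha\in(1/2,1)$, they satisfy $|u_\pm^{(j)}(z)|\le C_0z^{\alpha-1-j}$ for $j=0,1,2$.

**Assumption 2** The function $\log\pi(a|s;\theta)$ is continuously differentiable in $\theta$, with $\|\nabla_\theta\log\pi\|\le C_\pi$.

**Assumption 3** We have $f\le C_0$. There are $\nu\ge1$ and $c_0,\delta>0$ such that the following holds on $[q_z-2\delta,q_z+2\delta]$ for each $z\in\operatorname{supp}\mu_0$: $f\ge c_0$, the derivatives of $f$ up to order $\lceil\nu\rceil-1$ are bounded by $C_0$, and the last of these is Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $C_0$.

**Assumption 4** Either the cut is *trivial*, meaning $\sigma\equiv\infty$, $\kappa=1$ and $\beta=0$, or the following hold for some $\kappa\in[0,1]$ and $0<\beta\le\min\{1,\nu-1\}$.

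(a) $\mathbb P(\sigma=\infty,\,R\in dy)\le\kappa C_0\,dy$.

(b) Given $Z=\zeta$, the variables $X$ and $Y$ have densities $p_\zeta,g_\zeta\le C_0$. Moreover, $\|p_\zeta(\cdot+t)-p_\zeta\|_1\le C_0|t|^\beta$, and likewise for $g_\zeta$.

(c) In the reproducing kernel Hilbert space $\mathcal H$ of $\Lambda$, we have $\int\|\zeta\mapsto p_\zeta(x)\|_{\mathcal H}^2\,dx\le C_0$, and likewise for $g$.

Assumption 1 is void for $\hat J$, and Assumption 4 is void for the trivial cut. Assumption 2 is the bounded-score condition of Jiang et al. (2024). Assumption 3 with $\nu=1$ is the counterpart of their density condition. We impose it near the target quantiles, whereas they impose it along the random iterates.

Assumptions 1–4 are in force throughout this section. We write $\lesssim$ for an inequality up to a constant. The constant may depend on $T,C_\pi,C_0,c_0,\delta,\nu,\alpha,\beta,K$, the length of $\mathcal R$, and the distance from $\operatorname{supp}\mu_0$ to $\{0,1\}$. It never depends on $\theta,d,\kappa,n,h$ or $L$.

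### 5.1 The Gradient Estimator

**Lemma 1** The vector (3) satisfies $\|\nabla J(\theta)\|\lesssim1$. For $\theta,\theta'\in\Theta$, the derivative of $J$ at $\theta$ in the direction $\theta'-\theta$ is $\langle\nabla J(\theta),\theta'-\theta\rangle$. In particular, $J$ is Lipschitz.

*Proof.* Assumption 2 bounds $S$ and all likelihood ratios between parameters in $\Theta$. Dominated convergence gives $\nabla_\theta F(y)=-A(y)$ and shows that $A$ is continuous in $\theta$. Also, $A$ is Lipschitz in $y$, and $\|A\|\lesssim\min\{F,1-F\}$. Both integrands in (3) are therefore bounded.

Fix $z\in\operatorname{supp}\mu_0$, and let $q(t)$ be the $z$-quantile at $\theta_t=\theta+t(\theta'-\theta)$. Since $|F(q(t);\theta)-z|=O(t)$, Assumption 3 gives $q(t)-q(0)=O(t)$ as $t\downarrow0$, uniformly in $z$. Hence
$$0=F(q(t);\theta_t)-F(q(0);\theta)=f(q_z)(q(t)-q(0))-t\langle A(q_z),\theta'-\theta\rangle+o(t).$$
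Dominated convergence yields the first term of (3).

Put $\Upsilon(v)=\int_0^v[u_-(z)+u_+(1-z)]\,dz$. Up to an additive constant, the remaining part of $J$ is $-\int_{\mathcal R}\Upsilon(F(y))\,dy$. The sets where $F=0$ and $F=1$ do not depend on $\theta$. Elsewhere the integrand has a bounded $\theta$-derivative, so differentiating under the integral gives the second term. ∎

The next lemma is the mean-square Bahadur representation (Duttweiler 1973). We include a proof to show that it is uniform in $\theta$ and $z$.

**Lemma 2** Fix $z\in\operatorname{supp}\mu_0$, and write $q=q_z$, $\hat q=\hat q_z$ and $E=\{|\hat q-q|\le\delta\}$. Let $M$ count the returns in the first batch that are at most $q$, and let $Q=(z-M/n)/f(q)$. Then, for $0\le a\le4$,
$$\mathbb P(E^c)\lesssim n^{-2},\qquad \mathbb E[|\hat q-q|^a\mathbf 1_E]\lesssim n^{-a/2},\qquad \mathbb E[(\hat q-q-Q)^2\mathbf 1_E]\lesssim n^{-3/2}.$$

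*Proof.* The variable $U=F(\hat q)$ is the $j$-th of $n$ uniform order statistics, where $j=\lceil nz\rceil$. Hoeffding's inequality gives $\mathbb P(|U-z|>t)\le2e^{-2nt^2}$. We have $|U-z|\ge c_0\delta$ on $E^c$, and $|U-z|\ge c_0|\hat q-q|$ on $E$. The first two bounds follow.

Given $U=v>z$, the count $M$ is binomial with parameters $j-1$ and $z/v$. Thus $M/n$ has conditional variance at most $(v-z)/n$ and conditional mean
$$z^2/v+O(1/n)=z-(v-z)+(v-z)^2/v+O(1/n).$$
Given $U=v<z$, the same calculation applies to $n-M$, which is binomial with parameters $n-j$ and $(1-z)/(1-v)$. Therefore
$$\mathbb E\big(U-z-(z-M/n)\big)^2\lesssim\mathbb E|U-z|/n+\mathbb E(U-z)^4+n^{-2}\lesssim n^{-3/2}.$$
On $E$, the Lipschitz continuity of $f$ gives $U-z=f(q)(\hat q-q)+O((\hat q-q)^2)$. This proves the third bound. ∎

The remainders below are controlled by
$$e(n,h)=h^{2\nu}+\frac1n\Big(\frac\kappa h+h^\beta+n^{-\beta/2}+n^{1-2\alpha}+\frac1{nh^{\nu+1}}\Big).$$
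Let $\phi_y(\tau)$ be the bounded random variable
$$\mathbf 1\{\sigma<\infty\}\big[g_Z(y-X)+p_Z(y-Y)-(p_Z*g_Z)(y)\big]$$
minus its mean. Let $\bar\phi_y$ be its average over the second batch. Assumption 4(b) gives
$$\mathbb E(\phi_y-\phi_{y'})^2\lesssim|y-y'|^\beta.\tag{6}$$

**Lemma 3** If $|y-q_z|\le\delta$ for some $z\in\operatorname{supp}\mu_0$, then
$$\mathbb E\big(\hat f(y)-f(y)-\bar\phi_y\big)^2\lesssim e(n,h),\qquad |\mathbb E\hat f(y)-f(y)|\lesssim h^\nu.$$

*Proof.* The matrix $W$ is symmetric, with $0\preceq W\preceq\mathrm{Id}$. Hence
$$\sum_{i,j}W_{ij}^2\le\operatorname{tr}W\le n/\lambda=h^{-\nu}.\tag{7}$$
Let $\varphi\in\mathcal H$ and $v=(\varphi(Z_i))_{i\in I}$. Projecting $\varphi$ onto the span of the functions $\Lambda(\cdot,Z_i)$ gives $v=\Gamma c$ with $c^\top\Gamma c\le\|\varphi\|_{\mathcal H}^2$. Since $\mathrm{Id}-W=\lambda(\Gamma+\lambda\,\mathrm{Id})^{-1}$, it follows that
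$$\|(\mathrm{Id}-W)v\|^2\le v^\top(\mathrm{Id}-W)v\le\lambda\|\varphi\|_{\mathcal H}^2.\tag{8}$$

Condition on $I$ and $(Z_i)_{i\in I}$. All the variables $X_i,Y_i$, $i\in I$, are then independent, with densities $p_i=p_{Z_i}$ and $g_i=g_{Z_i}$. Write $p,g$ for these vectors of functions. Put $p^h=K_h*p$, $g^h=K_h*g$ and $c_{ij}=(K_h*p_i*g_j)(y)$. Let $[\cdot]^\circ$ denote conditional centering. The double sum in (4), without its factor $1/n$, equals
$$\sum_{i,j}W_{ij}c_{ij}+\sum_i\big[(Wg^h)_i(y-X_i)+(Wp^h)_i(y-Y_i)\big]^\circ+\sum_{i,j}W_{ij}\chi_{ij},\tag{9}$$
where
$$\chi_{ij}=K_h(y-X_i-Y_j)-g_j^h(y-X_i)-p_i^h(y-Y_j)+c_{ij}.$$

*Third sum.* Each $\chi_{ij}$ has mean zero given $X_i$ and mean zero given $Y_j$. These variables are therefore orthogonal, including those with $i=j$. Since $X_i+Y_j$ has density at most $C_0$, we have $\mathbb E\chi_{ij}^2\lesssim1/h$. By (7), the third sum has second moment $\lesssim h^{-\nu-1}$.

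*Second sum.* Assumption 4(b) gives $\|g_i^h-g_i\|_2^2\lesssim\|g_i^h-g_i\|_1\lesssim h^\beta$. Write $Wg^h-g=W(g^h-g)-(\mathrm{Id}-W)g$. Then (8) and Assumption 4(c) give
$$\sum_i\|(Wg^h)_i-g_i\|_2^2\lesssim nh^\beta+\lambda\lesssim nh^\beta.$$
The same holds for $p$. The summands are independent and the densities are bounded. Thus, up to a centered error with second moment $\lesssim nh^\beta$, the second sum equals
$$\sum_{i\in I}\big[g_i(y-X_i)+p_i(y-Y_i)-2(p_i*g_i)(y)\big].\tag{10}$$

*First sum.* By Cauchy–Schwarz, (8) and Assumption 4(c),
$$\Big|\sum_ic_{ii}-\sum_{i,j}W_{ij}c_{ij}\Big|=\Big|\iint K_h(t)\,p(x)^\top(\mathrm{Id}-W)\,g(y-t-x)\,dx\,dt\Big|\lesssim\lambda=nh^\nu.$$

Now remove the conditioning. Let $\xi_i=c_{ii}$ for $i\in I$, and $\xi_i=K_h(y-R_i)$ otherwise. These variables are i.i.d. with mean $(K_h*f)(y)=f(y)+O(h^\nu)$. The last estimate is Taylor's theorem for $h\le\delta$, and follows from $f\le C_0$ for $h>\delta$.

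Put $m_i=\mathbf 1\{i\in I\}(p_i*g_i)(y)$. Assumption 4 gives $\mathbb E(\xi_i-m_i)^2\lesssim h^\beta+\kappa/h$. Up to a centered error with variance $\lesssim(h^\beta+\kappa/h)/n$, we thus have
$$\frac1n\sum_i\xi_i=(K_h*f)(y)+\frac1n\sum_i(m_i-\mathbb Em_i).$$
Adding (10) divided by $n$ gives $(K_h*f)(y)+\bar\phi_y$. Collecting the errors proves the first claim. Every error is either centered or bounded by a constant times $h^\nu$, which proves the second. ∎

**Lemma 4** There is a function $\psi$ of a triple of episodes, depending on $\theta$ but not on $n$ or $h$, with $\mathbb E\psi=0$ and $\mathbb E\|\psi\|^2\lesssim1$. Its average $\bar\psi$ over the $n$ triples satisfies
$$\mathbb E\|G_{n,h}-\nabla J-\bar\psi\|^2\lesssim e(n,h).\tag{11}$$
Moreover,
$$\|\mathbb EG_{n,h}-\nabla J\|\lesssim n^{-1/2}+h^\nu+e(n,h).\tag{12}$$

*Proof.* It suffices to prove these statements for each integrand of (5), uniformly in $z$ or $y$. Integration and Minkowski's inequality then give the lemma.

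*Step 1: the numerator and denominator.* Fix $z\in\operatorname{supp}\mu_0$ and use the notation of Lemma 2. By conditional independence, the contribution of cut episodes to $A(y)$ has derivative
$$a(y)=-\mathbb E\big[\mathbf 1\{\sigma<\infty\}\big(S^Xg_Z(y-X)+S^Yp_Z(y-Y)\big)\big].$$
This function is bounded and $\beta$-Hölder by Assumption 4(b). The contribution of the other episodes has Lipschitz constant $\lesssim\kappa$. For $|y-q|\le\delta$, we therefore have
$$\begin{aligned}\|A(y)-A(q)-a(q)(y-q)\|&\lesssim|y-q|^{1+\beta}+\kappa|y-q|,\\ |f(y)-f(q)-f'(q)(y-q)|&\lesssim|y-q|^{1+\beta}.\end{aligned}\tag{13}$$
For the trivial cut, replace $f'(q)$ by $0$ here and below. Define
$$V=\big(\hat A_-(\hat q)-A(q),\ \hat f(\hat q)-f(q)\big),\qquad \Xi=\big(a(q)Q+\hat A_-(q)-A(q),\ f'(q)Q+\bar\phi_q\big).$$
The vector $\Xi$ is the average of a bounded, centered function of the triples, and this function does not depend on $n$ or $h$. Hence $\mathbb E\|\Xi\|^4\lesssim n^{-2}$.

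On $E$, the difference $V-\Xi$ is the sum of the following terms. We bound their second moments by conditioning on the first batch and using Lemma 2.

- The remainders (13) at $y=\hat q$ contribute $\lesssim n^{-1-\beta}+\kappa^2/n$.
- The term $(a(q),f'(q))(\hat q-q-Q)$ contributes $\lesssim n^{-3/2}$.
- The term $(\hat A_--A)(\hat q)-(\hat A_--A)(q)$ contributes $\lesssim n^{-1}\mathbb E[|\hat q-q|\mathbf 1_E]\lesssim n^{-3/2}$.
- The term $\bar\phi_{\hat q}-\bar\phi_q$ contributes $\lesssim n^{-1-\beta/2}$, by (6).
- The term $\hat f(\hat q)-f(\hat q)-\bar\phi_{\hat q}$ contributes $\lesssim e(n,h)$, by Lemma 3.

Consequently, $\mathbb E[\|V-\Xi\|^2\mathbf 1_E]\lesssim e(n,h)$.

*Step 2: the ratio.* The map $\Psi(x,t)=x/\max\{t,c_0/2\}$ is bounded and Lipschitz on $\{\|x\|\le TC_\pi\}\times\mathbb R$. It has bounded second derivatives where $t>c_0/2$. Let $\Psi'$ be its derivative at $x_0=(A(q),f(q))$. Then
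$$\|\Psi(x_0+V)-\Psi(x_0)-\Psi'V\|\lesssim\min\{\|V\|,\|V\|^2\}\le4\|\Xi\|^2+2\|V-\Xi\|.\tag{14}$$
The last inequality follows by considering which of $\|\Xi\|$ and $\|V-\Xi\|$ is larger. This proves (11) on $E$, with linear term $\Psi'\Xi$. On $E^c$, both $\Psi$ and $\Psi'\Xi$ are bounded, and $\mathbb P(E^c)\lesssim e(n,h)$.

For (12), condition on the first batch. On $E$, Lemma 3 shows that the conditional mean of $V$ has norm $\lesssim|\hat q-q|+h^\nu$. Thus $\|\mathbb E[V\mathbf 1_E]\|\lesssim n^{-1/2}+h^\nu$. Also, $\mathbb E[\|V\|^2\mathbf 1_E]\lesssim1/n+e(n,h)$. The first inequality in (14) now gives (12).

*Step 3: the tails.* The two tails are symmetric, so consider the lower one. Fix $y$ and abbreviate $v=F(y)$, $u=u_-$, $\hat v=\hat v_-(y)$, $A=A(y)$ and $\hat A=\hat A_-(y)$. If $v=0$, both the estimator and its target vanish. Otherwise, $\|A\|\lesssim v$ and $\mathbb E\|\hat A-A\|^2\lesssim v/n$.

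Let $M$ now count the returns in the first batch that are at most $y$. Take the linear term
$$u(v)(\hat A-A)+u'(v)(M/n-v)A.$$
It is an i.i.d. average with mean zero and second moment $\lesssim v^{2\alpha-1}/n$. We claim that the remainder has second moment $\lesssim n^{-2\alpha}$.

Suppose $nv\le1$. Since $|u(\hat v)|\lesssim n^{1-\alpha}$, the estimator $u(\hat v)\hat A$, the target $u(v)A$ and the linear term each have second moment $\lesssim n^{-2\alpha}$.

Suppose $nv>1$. The remainder equals
$$[u(\hat v)-u(v)](\hat A-A)+[u(\hat v)-u(v)-u'(v)(M/n-v)]A.$$
On $\{M\ge nv/2\}$, we have $\hat v=M/n$, and the two brackets are $\lesssim v^{\alpha-2}|M/n-v|$ and $\lesssim v^{\alpha-3}(M/n-v)^2$. Independence of the batches and $\mathbb E(M/n-v)^4\lesssim(v/n)^2$ give a contribution $\lesssim v^{2\alpha-2}n^{-2}\le n^{-2\alpha}$.

The complementary event has probability at most $e^{-nv/8}$, and both brackets are $\lesssim n^{1-\alpha}$ there. It contributes $\lesssim n^{-2\alpha}(nv)^2e^{-nv/8}\lesssim n^{-2\alpha}$.

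The claim follows. It gives (11), and it bounds the bias by a constant times $n^{-\alpha}\le n^{-1/2}$. ∎

**Theorem 1** The estimator $H_L(\theta)$ uses fewer than ten episodes in expectation. For finite $L$,
$$\|\mathbb EH_L(\theta)-\nabla J(\theta)\|\lesssim2^{-L/2},\qquad \mathbb E\|H_L(\theta)\|^2\lesssim1+\kappa2^{L/(2\nu)}.$$
If $\kappa=0$, then $\mathbb EH_\infty(\theta)=\nabla J(\theta)$ and $\mathbb E\|H_\infty(\theta)\|^2\lesssim1$.

*Proof.* The normalizing sum in $\rho_\ell$ lies in $[1,2]$. The expected number of episodes is therefore at most $3\sum_\ell\omega_\ell\le6\sum_{j\ge1}j^{-2}<10$.

Let $a=\min\{\beta/(2\nu),2\alpha-1\}$. Substituting $h_\ell$, and using $\nu\ge1$ and $\beta\le\nu-1$, gives
$$2^\ell e(2^\ell,h_\ell)\lesssim\omega_\ell^2+\omega_\ell^{-2}\big(2^{-a\ell}+\kappa2^{\ell/(2\nu)}\big).\tag{15}$$
For $\ell\ge1$, the terms $\nabla J$ and $\bar\psi$ of Lemma 4 cancel exactly in $\Delta_\ell$. Adjacent weights $\omega_\ell$ differ by a factor of at most four. Thus $2^\ell\mathbb E\|\Delta_\ell\|^2$ also obeys the bound (15). The same is true for $\ell=0$, since $\mathbb E\|\Delta_0\|^2\lesssim1$. Hence
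$$\mathbb E\|H_L\|^2=\sum_\ell\frac{\mathbb E\|\Delta_\ell\|^2}{\rho_\ell}\lesssim\sum_\ell\omega_\ell+\sum_\ell\omega_\ell^{-3}2^{-a\ell}+\kappa\sum_\ell\omega_\ell^{-3}2^{\ell/(2\nu)}.$$

The first sum is bounded. The last term is absent if $\kappa=0$. Otherwise it is $\lesssim\kappa2^{L/(2\nu)}$, because $\omega_\ell^{-3}\le(L-\ell+1)^6$. For a nontrivial cut, $a>0$, and the middle sum is bounded because $\omega_\ell^{-3}\le(\ell+1)^6$. For the trivial cut, $\kappa=1$, and the middle sum is at most the last term.

For finite $L$, telescoping gives $\mathbb EH_L=\mathbb EG_{n,h}$ with $n=2^L$ and $h=n^{-1/(2\nu)}$. Here $h^\nu=n^{-1/2}$ and $e(n,h)\lesssim n^{-1/2}$, so (12) bounds the bias.

For $\kappa=0$ and $L=\infty$, we have $\sum_\ell\mathbb E\|\Delta_\ell\|=\mathbb E\|H_\infty\|<\infty$. Therefore $\mathbb EH_\infty=\lim_\ell\mathbb EG_{2^\ell,h_\ell}=\nabla J$, by (12) and (15). ∎

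Theorem 1 does not use concavity. When $\kappa=0$, the estimator can be used in any optimization method that requires only unbiased gradients with bounded second moment.

### 5.2 Strong Convergence and Rates

Write $J^*=\max_\Theta J$. Constants may now also depend on the diameter of $\Theta$ and on the numbers $\gamma$ and $m$ below.

**Theorem 2** Let Assumptions 1–4 hold, and let $J$ be concave on $\Theta$. SDPO uses fewer than $10k$ episodes in expectation during its first $k$ iterations, and it has the following properties.

(a) If $\gamma_k=\gamma/k$ with $\gamma>0$, then $\theta_k$ converges with probability one to a maximizer of $J$.

(b) Suppose also that $J^*-J(\theta)\ge m\|\theta-\theta^*\|^2$ on $\Theta$ for some $m>0$, and that $\gamma\ge2/m$. Then, for all $k\ge1$,
$$\mathbb E\|\theta_k-\theta^*\|^2\lesssim\frac1k+\Big(\frac\kappa k\Big)^{2\nu/(2\nu+1)}.$$

(c) Under concavity alone, the step-sizes $\gamma_k=1/(k\sqrt{\varepsilon_k})$ give $J^*-\mathbb EJ\big(\frac1k\sum_{j\le k}\theta_j\big)\lesssim\sqrt{\varepsilon_k}$.

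For $\kappa=0$, the rates in (b) and (c) are $1/k$ and $1/\sqrt k$.

*Proof.* By Theorem 1, the conditional bias at iteration $k$ is $\lesssim\sqrt{b_k}$. The conditional second moment is $\lesssim1+kb_k=k\varepsilon_k$.

Fix a maximizer $\theta^*$. Let $V_k=\|\theta_k-\theta^*\|^2$, and let $\mathscr F_k$ be the history before iteration $k$. Lemma 1 and concavity give $\langle\nabla J(\theta_k),\theta^*-\theta_k\rangle\ge J^*-J(\theta_k)$. Since projection is nonexpansive,
$$\mathbb E[V_{k+1}|\mathscr F_k]\le V_k-2\gamma_k(J^*-J(\theta_k))+C\gamma_k\sqrt{b_kV_k}+C\gamma_k^2k\varepsilon_k.\tag{16}$$

(a) We use the theorem of Robbins and Siegmund (1971) in the following form. Suppose $V_k,D_k\ge0$ are adapted and $\mathbb E[V_{k+1}|\mathscr F_k]\le V_k-D_k+c_k$, where the constants $c_k\ge0$ are summable. Then, with probability one, $V_k$ converges and $\sum_kD_k<\infty$.

Since $V_k$ is bounded, the last two terms of (16) are $\lesssim(\sqrt{b_k}+\varepsilon_k)/k$, which is summable. Apply the theorem to each point of a countable dense set of maximizers. With probability one, $\|\theta_k-\theta^*\|$ then converges for every maximizer $\theta^*$, and $\sum_k\gamma_k(J^*-J(\theta_k))<\infty$.

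Because $\sum_k\gamma_k=\infty$ and $J$ is continuous, some subsequence of $\theta_k$ converges to a maximizer. The distance from the whole sequence to that maximizer converges, so its limit is zero.

(b) Put $x_k=\mathbb EV_k$. Young's inequality gives $C\sqrt{b_kV_k}\le mV_k+C^2b_k/(4m)$. Hence (16) yields
$$x_{k+1}\le(1-2/k)x_k+C_1\varepsilon_k/k.$$
Choose $C_2\ge\max\{C_1,2\operatorname{diam}(\Theta)^2\}$, so that $x_k\le C_2\varepsilon_k$ for $k=1,2$. If this bound holds at some $k\ge2$, then $x_{k+1}\le C_2(1-1/k)\varepsilon_k\le C_2\varepsilon_{k+1}$, because $k\varepsilon_k$ is nondecreasing. Induction proves (b).

(c) Divide (16) by $\gamma_k$, take expectations and sum. The step-sizes decrease and $V_k$ is bounded, so
$$\sum_{j\le k}\big(J^*-\mathbb EJ(\theta_j)\big)\lesssim\gamma_k^{-1}+\sum_{j\le k}\sqrt{\varepsilon_j}\lesssim k\sqrt{\varepsilon_k}.$$
The last step uses $\varepsilon_j\le(k/j)\varepsilon_k$. Jensen's inequality completes the proof. ∎

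### 5.3 Lower Bounds

Fix $\nu>1$ and a probability measure $\mu$ with finitely many atoms $z_i\in(0,1)$, at least two, having masses $\mu_i>0$. This covers every $\hat J$ with at least two nonzero weights. Take $T=2$, $\Theta=[-1/2,1/2]$, actions $a=\pm1$, and $\pi(a|s;\theta)=(1+a\theta)/2$.

The state records the time and a type, *split* or *lump*, which is drawn initially and never changes. Set $\sigma=1$ for split episodes and $\sigma=\infty$ for lump episodes. Take $\Lambda\equiv1$ and $\beta=\min\{1,\nu-1\}$. Let $\mathfrak M(\kappa)$ be the class of such MDPs that satisfy the hypotheses of Theorem 2(b) with given constants $C_0,c_0,\delta,m$ and the given $\kappa$.

An algorithm with *budget* $n$ may choose parameters adaptively, randomize, and stop adaptively. It uses at most $n$ episodes in expectation on every MDP in the class, and outputs $\hat\theta$.

**Theorem 3** There are positive constants $C_0,c_0,\delta,m,c$ such that the following hold for all $n\ge1$.

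(a) For every $\kappa\in[0,1]$, every algorithm with budget $n$ satisfies
$$\sup_{\mathfrak M(\kappa)}\mathbb E(\hat\theta-\theta^*)^2\ge c\Big[\frac1n+\Big(\frac\kappa n\Big)^{2\nu/(2\nu+1)}\Big].$$

(b) Every algorithm with budget $n$ that observes only the states, the actions and the return $R$ satisfies
$$\sup_{\mathfrak M(0)}\mathbb E(\hat\theta-\theta^*)^2\ge c\,n^{-2\nu/(2\nu+1)}.$$

*Proof.* We use Le Cam's two-point method.

*The base problem.* Choose a smooth, compactly supported density $p_0$ that is symmetric about $1/2$. Require it to equal one on a symmetric open interval $\mathcal I$ containing all the $z_i$. Its distribution function is then the identity on $\mathcal I$. Choose $\delta$ so that the intervals $[z_i-4\delta,z_i+4\delta]$ are disjoint and lie in $\mathcal I$.

Choose numbers $c_i$ with $\sum_i\mu_ic_i=0$ and $c_1\ne0$. Let $B$ be smooth, compactly supported in $\mathcal I$, and equal to $c_i(1-x+z_i)$ on the $i$-th interval. Scale $B$ and the $c_i$ together so that $|B'|\le1/4$ and $|c_i|\le\delta$.

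Given the first action $a$, let $X$ have density $p_0+aB'$. Let $Y$ be independent and uniform on $[-\delta,\delta]$. A split episode pays $r_0=X$ and $r_1=Y/\eta$. A lump episode pays $r_0=X+Y$ and $r_1=0$. For either type,
$$F(y;\theta)=y+\theta c_i(1-y+z_i),\qquad |y-z_i|\le3\delta.$$
The $z_i$-quantile therefore satisfies
$$q_i(\theta)=z_i-\frac{\theta c_i}{1-\theta c_i},\qquad q_i''(\theta)=-\frac{2c_i^2}{(1-\theta c_i)^3}.$$
In particular, $|q_i-z_i|\le4\delta/7$, the objective is strongly concave, and its maximizer is $0$.

*The alternatives.* Let $\varphi$ be smooth, even and supported on $[-1,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. For $0<t\le t_0$ and $0<h\le\delta/2$, put
$$\varphi_{t,h}(y)=th^\nu\varphi((y-z_1)/h),\qquad D(y)=\varphi_{t,h}(y)-\varphi_{t,h}(y-2\delta).$$
There are two ways to add $D$ to the return density.

- **(I)** With no lump episodes, add $2\delta\varphi_{t,h}'(x-\delta)$ to the density of $X$ for both actions. Its convolution with the density of $Y$ is $D$. Its supremum norm and total variation are $O(th^{\nu-1})$.
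- **(II)** With lump probability $\kappa\ge h^\nu$, add $D/\kappa$ to the reward density of lump episodes for both actions.

For small $t_0$, these are probability densities, and they are at least $1/2$ where they were changed. The perturbed quantiles move by $O(t)$, so they stay within $\delta$ of the $z_i$. Write $\tilde f_i=1-\theta c_i+D(q_i)$. Implicit differentiation gives
$$q_i'=-\frac{B(q_i)}{\tilde f_i},\qquad q_i''=\frac{2c_iq_i'-D'(q_i)(q_i')^2}{\tilde f_i}.$$
We have $|D|+|D'|=O(t)$ uniformly in $h$. Thus, for small $t_0$, every perturbed objective satisfies $-C\le J''\le-2m$ with fixed $C,m>0$.

The order-$\nu$ Hölder norm of $D$ is $O(t)$, which gives Assumption 3 with $c_0=1/2$. Bounded total variation gives Assumption 4(b), and bounded densities give 4(a) and 4(c). Hence, with fixed constants, the base problem and its alternative belong to $\mathfrak M(0)$ in case (I) and to $\mathfrak M(\kappa)$ in case (II).

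At $\theta=0$ the perturbed quantiles are still the $z_i$, because $\varphi$ integrates to zero on each half-line. Therefore
$$J'(0)=\mu_1c_1\frac{th^\nu}{1+th^\nu}.$$
Since $|J''|\le C$, the perturbed maximizer has absolute value at least $c'th^\nu$ for a fixed $c'>0$.

*Information.* Bound the Kullback–Leibler (KL) divergence by the chi-square divergence. Uniformly in $\theta$, one episode contributes at most a constant times

- $t^2h^{2\nu-1}$ in case (I), with full observation;
- $t^2h^{2\nu+1}$ in case (I), when only states, actions and $R$ are observed;
- $t^2h^{2\nu+1}/\kappa$ in case (II), with full observation.

By the chain rule, the divergence between the stopped histories is at most $n$ times this bound. For any event $E$, the Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ (Tsybakov 2009, Lemma 2.6). Apply it to $E=\{|\hat\theta|\ge c'th^\nu/2\}$. Whenever the total divergence is bounded, one of the two problems has MSE at least a constant times $t^2h^{2\nu}$.

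For (b), use (I) with $t=t_0$ and $h=(\delta/2)n^{-1/(2\nu+1)}$.

For the term $1/n$ in (a), use (I) with $t=t_0n^{-1/2}$ and $h=\delta/2$, noting that $\mathfrak M(0)\subset\mathfrak M(\kappa)$. If $\kappa<n^{-\nu/(\nu+1)}$, the other term is at most $1/n$, and we are done. Otherwise, use (II) with $t=t_0$ and $h=(\delta/2)(\kappa/n)^{1/(2\nu+1)}$, which satisfies $h^\nu\le\kappa$. ∎

## 6 EXAMPLES

### 6.1 Distortion Functions

For VaR, for $\hat J$, and for any $\mu$ with compact support in $(0,1)$, take $u_\pm=0$. For other measures, smooth cutoffs near $0$ and $1$ produce the decomposition (2), so only the behavior at the endpoints matters.

- For CVaR, the density of $\mu$ is constant near each endpoint.
- For Wang's distortion, $w'(v)=\exp(-a\Phi^{-1}(v)-a^2/2)$, where $\Phi$ is the standard normal distribution function. For $j\le2$ and every $\epsilon>0$, the $j$-th derivative of $w'$ is $O(v^{-\epsilon-j})$ near zero. The same bound holds near one, with $1-v$ in place of $v$.
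- The CPT distortion $v^a/(v^a+(1-v)^a)^{1/a}$ is a smooth function of $(v^a,v)$ near zero and of $((1-v)^a,1-v)$ near one. For $a\in(1/2,1)$, we may take $\alpha=a$.

Thus Assumption 1 covers, without discretization, all four distortions tested by Jiang et al. (2024), who use $a=0.7$ for CPT.

### 6.2 Finite and Recurrent States

Let $\nu>1$ and $\beta=\min\{1,\nu-1\}$. Suppose the density of $r_t$ given $(s_t,a_t,s_{t+1})$ has uniformly bounded total variation. Fix a finite set $\mathscr S_0$ of states. Let $\sigma$ be the first time in $\{1,\dots,T-1\}$ at which $s_t\in\mathscr S_0$, and take $\Lambda(\zeta,\zeta')=\mathbf 1\{\zeta=\zeta'\}$.

Given the state-action path, the rewards are independent. Convolution and mixing do not increase the total variation of a density, so Assumption 4(b) holds. Since $\sigma$ is determined by the path, 4(a) holds with $\kappa=\sup_\theta\mathbb P(\sigma=\infty)$. Finally, $\sum_\zeta\|p_\zeta\|_2^2\le T|\mathscr S_0|\sup_\zeta\|p_\zeta\|_\infty$, and likewise for $g$, which gives 4(c).

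For a finite state space and $T\ge2$, we may therefore take $\kappa=0$. The Fair Lottery of Jiang et al. (2024), with fixed positive risk levels, is an example. For a general state space, if each transition enters $\mathscr S_0$ with probability at least $\epsilon$, we may take $\kappa=(1-\epsilon)^{T-1}$.

### 6.3 Continuous States

Keep $\nu$ and $\beta$ as above. Let the state space be $[0,1]^M$, let the action space be finite, and let $T\ge2$. Fix an integer $j>M/2$, and suppose the following.

- The kernel has a density $P(r,s'|s,a)$ that is $C^j$ in $(r,s,s')$ and vanishes for $r$ outside a bounded interval.
- Its marginal density in $s'$ is bounded away from zero.
- The policy is $C^j$ in $s$, with derivatives bounded uniformly in $\theta$.

Take $\sigma\equiv1$ and identify $Z$ with $s_1$. Let $\mathsf Q(\cdot|s')$ be the law of $\sum_{t\ge2}\eta^tr_t$ given $s_2=s'$. Then
$$p_\zeta(x)=\frac{\mathbb EP(x,\zeta|s_0,a_0)}{\mathbb E\int P(r,\zeta|s_0,a_0)\,dr},\qquad g_\zeta(y)=\frac1\eta\sum_a\pi(a|\zeta;\theta)\iint P\Big(\frac{y-v}{\eta},s'\Big|\zeta,a\Big)\mathsf Q(dv|s')\,ds'.$$
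Both densities are Lipschitz and have bounded support in the reward variable. Their derivatives in $\zeta$ up to order $j$ are bounded.

Since $j>M/2$, the Sobolev space $H^j([0,1]^M)$ has a bounded reproducing kernel. After rescaling that kernel, Assumption 4 holds with $\kappa=0$. Under the remaining hypotheses of Theorem 2(b), SDPO attains the rate $1/k$ even though no two episodes share a state at the cut.

## 7 CONCLUSION

Splicing episodes allows exact DRM objectives, including those with discontinuous distortions, to be optimized at the rate available for the mean. The nonparametric cost comes only from episodes that cannot be spliced, and Theorems 2 and 3 determine this cost up to constants.

Some limitations remain. SDPO needs valid values of $\nu$, $\kappa$ and $c_0$, as well as a suitable kernel $\Lambda$. Our complexity bounds count episodes; a direct evaluation of (5) takes $O(n^3)$ arithmetic operations, and we do not claim bounded expected arithmetic cost. We have not optimized the dependence on the horizon or run numerical experiments. Adapting to the unknown inputs, and finding the optimal rates for rough dynamics in high dimension, are open problems.
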